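\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdef}[secthm]{Definition}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{applem}{Lemma}

\newcommand{\bR}{\mathbb R}
\newcommand{\Ed}{E_{d\mathcal C}}
\newcommand{\Ei}{E_{i\mathcal C}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\def\red{\hfill $\lhd$}

\title{\LARGE \bf On Exact Relations between Differential and Incremental Controllability Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks[4]
\maketitle

\begin{abstract}
Differential and incremental balancing measure the controllability of a nonlinear system by two different energy functions. Kawano, Besselink, and Scherpen have bounded each in terms of the other, assuming that an optimal state feedback exists. In this paper, we obtain equalities without such a feedback. First, along an arbitrary trajectory, we show that a locally uniform version of their infinitesimal inequality is equivalent to a fading memory property. When the differential function is finite and positive definite, this property is also equivalent to equality. Second, we consider bounded trajectories whose variational systems are uniformly exponentially stable and have uniformly positive definite Gramians. Here the incremental function is the minimum over paths of the integral of the differential function, evaluated at optimal inputs. This formula holds for all nearby targets and, below a stability threshold, on every sublevel set where the incremental function is differentiable. Third, we prove that their incremental feedback assumption always yields equality and, in the positive definite case, forces the system to be linear in suitable local coordinates.
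\end{abstract}

\section{Introduction}
Balanced truncation discards the state components of a system that are both hard to reach and hard to observe. For a stable and controllable linear system, the input energy needed to reach a state is a quadratic form given by the inverse Gramian. The same form gives the energy needed to deviate from any trajectory, by a finite or by an infinitesimal amount.

For nonlinear systems, these three energies differ. They underlie standard nonlinear balancing~\cite{Scherpen:93}, incremental balancing~\cite{BWS:14}, and differential balancing~\cite{KS:17}, respectively. The incremental controllability function describes actual pairs of trajectories, but is the value of a nonlinear optimal control problem. The differential one only involves a linear time-varying system. Our aim is to determine when one of these two functions can be recovered exactly from the other.

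\subsubsection*{Literature Review}
The closest work is that of Kawano, Besselink, and Scherpen~\cite{KBS:25}. They bound the incremental controllability function by an integral of the differential one along a segment~\cite[Theorem 3.1]{KBS:25}, and the differential function by a second-order limit of the incremental one~\cite[Theorem 3.2]{KBS:25}. Each result requires a single state feedback to be optimal for a whole family of problems. They obtain equality in the corresponding limit for observability, and point out that their argument does not give it for controllability.

At a stable equilibrium, it is classical that the linearization determines the quadratic part of a smooth controllability function~\cite{Scherpen:93}; see also~\cite{Lukes:69}. On a finite horizon, minimum energy problems have been studied through the end-point map~\cite{Trelat:00,BB:18}, and the optimal energy has been expressed by trajectory-dependent Gramians~\cite{TYC:26}. Such Gramians are also used to lift paths of states to paths of inputs~\cite{Chitour:06}, while geodesic energies serve as incremental control Lyapunov functions in~\cite{MS:17}. We adapt several of these techniques. A difficulty specific to our setting is that the initial condition is imposed at $t=-\infty$, so a small input has unlimited time to exploit the nonlinearity.

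\subsubsection*{Contribution}
We replace the two inequalities of~\cite{KBS:25} by equalities and examine the feedback assumption itself.
\begin{itemize}
\item For every trajectory, the infinitesimal inequality, with the limit taken locally uniformly in the direction, holds if and only if the trajectory has fading memory. The same property characterizes equality if the differential function is finite and positive definite, or if the incremental function is quadratically bounded in the remote past (Theorem~\ref{thm:lim}).
\item For bounded trajectories with a uniformly exponentially stable variational system and a uniformly positive definite Gramian, the incremental function is half the squared geodesic distance in a metric given by the differential function. This always holds locally. Below a stability threshold, it extends to each sublevel set on which the incremental function is differentiable (Theorem~\ref{thm:geo}).
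\item Under exactly the hypotheses of~\cite[Theorem 3.2]{KBS:25}, its inequality is an equality. Moreover, these hypotheses imply that both functions are inherited from a linear quotient system. In the positive definite case, the system itself is locally linear up to a change of state coordinates (Theorem~\ref{thm:rigid}).
\end{itemize}

\subsubsection*{Organization}
Section~\ref{sec:pre} recalls the two functions and the known bounds. Section~\ref{sec:main} presents the equalities, and Section~\ref{sec:rigid} analyzes the feedback assumption. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. Proofs are collected in the Appendix.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $|x|_P:=\sqrt{x^\top Px}$ for $P\succ0$. The space $L_2$ consists of the square-integrable maps $(-\infty,0]\to\bR^m$ and has inner product $\langle\cdot,\cdot\rangle$. Its norm, as well as operator norms, is written $\|\cdot\|$. A star indicates an adjoint, $D$ a derivative, and $\rightharpoonup$ weak convergence. We set $\inf\emptyset:=\infty$. The constant $C$ may change between occurrences.

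\section{Preliminaries}\label{sec:pre}
We study the system
\begin{align}\label{eq:sys}
\dot x=f(x)+g(x)u,\quad x\in\bR^n,\ u\in\bR^m,
\end{align}
with $f$ and $g$ of class $C^2$. A \emph{reference} is a pair $(x_0,u)$ such that $u$ is locally square-integrable on $(-\infty,0]$ and the solution $x$ with $x(0)=x_0$ exists on $(-\infty,0]$. For a second trajectory $(x',u')$, the increments $z:=x'-x$ and $v:=u'-u$ obey
\begin{align}\label{eq:err}
\dot z=f(x+z)+g(x+z)(u+v)-f(x)-g(x)u.
\end{align}
The variational system along the reference is
\begin{align}\label{eq:var}
\dot{\delta x}=A(t)\delta x+B(t)v,
\end{align}
where $A:=Df(x)+\sum_{j}Dg_j(x)u_j$ and $B:=g(x)$. Its transition matrix is $\Phi(t,\tau)$.

A solution of~\eqref{eq:err} or~\eqref{eq:var} on $(-\infty,0]$ is \emph{admissible} if $v\in L_2$ and its state tends to zero as $t\to-\infty$. As in~\cite{KBS:25}, the \emph{incremental} and \emph{differential controllability functions} are
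\begin{align*}
\Ei(x_0,u,x_0')&:=\inf\{\tfrac12\|v\|^2: z(0)=x_0'-x_0\},\\
\Ed(x_0,u,\xi)&:=\inf\{\tfrac12\|v\|^2: \delta x(0)=\xi\},
\end{align*}
where the infima run over the admissible solutions of~\eqref{eq:err} and~\eqref{eq:var}, respectively.

For a feedback $k$, let $\varphi_k$ be the flow of $f+gk$, and put $u_k^y:=k(\varphi_k(\cdot,y))$. The hypotheses of~\cite[Theorem 3.2]{KBS:25} read as follows. They are not imposed in Section~\ref{sec:main}.

\begin{secasm}\label{asm}
There are a domain $W\subset\bR^n$, a map $k:W\to\bR^m$ of class $C^2$, and $c,\lambda>0$ such that, for all $y,y'\in W$ and $t\le0$,
\begin{enumerate}
\item $\varphi_k(t,y)$ exists and belongs to $W$;
\item $|\varphi_k(t,y')-\varphi_k(t,y)|$ and $|u_k^{y'}(t)-u_k^y(t)|$ are at most $ce^{\lambda t}|y'-y|$;
\item $\Ei(y,u_k^y,y')=\frac12\|u_k^{y'}-u_k^y\|^2$. \red
\end{enumerate}
\end{secasm}

Under this assumption, it is shown there that
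\begin{align}\label{eq:old1}
\lim_{s\to0^+}\frac{\Ei(x_0,u_k^{x_0},x_0+s\xi)}{s^2}\ge\Ed(x_0,u_k^{x_0},\xi)
\end{align}
for $x_0\in W$ and $\xi\in\bR^n$. For convex $W$, and with differential counterparts of items 2) and 3), \cite[Theorem 3.1]{KBS:25} gives
\begin{align}\label{eq:old2}
\Ei(x_0,u_k^{x_0},x_0')\le\int_0^1\Ed\Bigl(\gamma,u_k^{\gamma},\frac{d\gamma}{ds}\Bigr)ds,
\end{align}
where $\gamma(s)=x_0+s(x_0'-x_0)$.

\section{Equalities between Differential and Incremental Controllability Functions}\label{sec:main}
In this section, we fix a reference $(x_0,u)$, which need not be generated by a feedback. We first recover the differential function from the incremental one, and then proceed in the opposite direction.

\subsection{From Incremental to Differential Functions}
Define
\begin{align*}
\underline E(\xi):=\liminf_{s\to0^+,\ \xi'\to\xi}\frac{\Ei(x_0,u,x_0+s\xi')}{s^2},
\end{align*}
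and let $\overline E(\xi)$ be the corresponding limit superior. The zeros of $\Ed(x_0,u,\cdot)$ form a subspace. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. To quantify the influence of the remote past, let $E^T(w)$ be the infimum of $\frac12\|v\|^2$ over the admissible solutions of~\eqref{eq:err} with $z(0)=w$ and $v=0$ on $[-T,0]$. It is nondecreasing in $T$.

\begin{secdef}
A reference has \emph{fading memory} if for each $M>0$ there is $T>0$ such that
\begin{align}\label{eq:fm}
\liminf_{w\to0,\ w\neq0}\frac{E^T(w)-M|\Pi w|^2}{|w|^2}\ge0.
\end{align}
\end{secdef}

The name is borrowed from a related notion in~\cite{BC:85}. When $\Pi=I$, this is a gain condition: for each $\varepsilon>0$ there are $T,\rho>0$ such that $|z(0)|\le\varepsilon\|v\|$ for all admissible solutions with $v=0$ on $[-T,0]$ and $|z(0)|\le\rho$. Our first result shows that fading memory is precisely what is needed.

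\begin{secthm}\label{thm:lim}
For any reference $(x_0,u)$ of~\eqref{eq:sys}, the following hold.
\begin{enumerate}
\item $\underline E\ge\Ed(x_0,u,\cdot)$ on $\bR^n$ if and only if the reference has fading memory.
\item $\overline E\le\Ed(x_0,u,\cdot)$ on $\bR^n$ if either
\begin{enumerate}
\item $\Ed(x_0,u,\cdot)$ is finite and positive definite; or
\item there are $\kappa>0$ and $T_j\to\infty$ such that, for each $j$ and all sufficiently small $w$,
\begin{align*}
\Ei(x(-T_j),u(\cdot-T_j),x(-T_j)+w)\le\kappa|w|^2.
\end{align*}
\end{enumerate}
\end{enumerate}
Consequently, under a) or b), the equality
\begin{align}\label{eq:lim}
\lim_{s\to0^+,\ \xi'\to\xi}\frac{\Ei(x_0,u,x_0+s\xi')}{s^2}=\Ed(x_0,u,\xi)
\end{align}
holds for all $\xi\in\bR^n$ if and only if the reference has fading memory.
\end{secthm}
\begin{proof}
See Appendix~\ref{app:lim}.
\end{proof}

\begin{secrem}\label{rem:b}
Items 1) and 2) of Assumption~\ref{asm} imply b), with $\kappa=c^2/(4\lambda)$, for every reference $(x_0,u_k^{x_0})$, $x_0\in W$. It suffices to generate the second trajectory by $k$ as well. No optimality is involved. \red
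\end{secrem}

\subsection{Regular References}
We next single out a class of references that can be recognized from the variational system.

\begin{secdef}
A reference is \emph{regular} if $x$ and $u$ are bounded and there are $c,\lambda,\alpha>0$ such that $|\Phi(t,\tau)|\le ce^{-\lambda(t-\tau)}$ for $\tau\le t\le0$ and
\begin{align*}
\int_{-\infty}^t\Phi(t,\tau)B(\tau)B^\top(\tau)\Phi^\top(t,\tau)d\tau\succeq\alpha I,\quad t\le0.
\end{align*}
Its \emph{stability threshold} $\bar r\in[0,\infty]$ is the supremum of those $r\ge0$ for which there are $c_r,\lambda_r>0$ such that every $v$ with $\|v\|\le r$ is the input of an admissible solution of~\eqref{eq:err} with
\begin{align}\label{eq:iss}
|z(t)|\le c_r\int_{-\infty}^te^{-\lambda_r(t-\tau)}|v(\tau)|d\tau,\quad t\le0.
\end{align}
\end{secdef}

We call a set $\cF$ of references a \emph{compact family} if its states and inputs have a common bound, it is invariant under the shifts $(x,u)\mapsto(x(\cdot-T),u(\cdot-T))$, $T\ge0$, and it is closed under locally uniform convergence of $x$ together with weak$^*$ convergence of $u$. An example is the set of all references with $x(t)$ in a given compact set and $u(t)$ in a given compact convex set. On such a family, regularity follows from the positivity that balancing requires in any case.

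\begin{secprop}\label{prop:reg}
The following hold for~\eqref{eq:sys}.
\begin{enumerate}
\item If $\Ed(x_0,u,\cdot)$ is finite and positive definite for every member of a compact family, then every member is regular.
\item A regular reference has $\bar r>0$.
\item A regular reference has $\bar r=\infty$ if $|g(y)|\le C(1+|y|)$ on $\bR^n$ and there are $P\succ0$ and $\mu>0$ such that $F:=\partial(f(y)+g(y)u(t))/\partial y$ satisfies $PF+F^\top P\preceq-2\mu P$ for all $y\in\bR^n$ and $t\le0$.
\end{enumerate}
\end{secprop}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

\subsection{From Differential to Incremental Functions}
Consider the sublevel sets
\begin{align*}
\Omega_r:=\{y\in\bR^n:\Ei(x_0,u,y)<r^2/2\}.
\end{align*}
Let $\cU(y)$ be the set of optimal inputs, i.e., of those $u'=u+v$ that attain $\Ei(x_0,u,y)$. Let $\Gamma_r(x_0')$ be the set of Lipschitz paths $\gamma:[0,1]\to\Omega_r$ from $x_0$ to $x_0'$.

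\begin{secthm}\label{thm:geo}
Suppose that $(x_0,u)$ is a regular reference of~\eqref{eq:sys}, and let $0<r\le\bar r$.
\begin{enumerate}
\item The set $\Omega_r$ is a domain, and $\cU(y)\neq\emptyset$ for $y\in\Omega_r$. For all $x_0'\in\Omega_r$ and $\gamma\in\Gamma_r(x_0')$,
\begin{align}\label{eq:upper}
\Ei(x_0,u,x_0')\le\int_0^1\!\min_{u'\in\cU(\gamma)}\Ed\Bigl(\gamma,u',\frac{d\gamma}{ds}\Bigr)ds.
\end{align}
\item The function $\Ei(x_0,u,\cdot)$ is differentiable on $\Omega_r$ if and only if $\cU(y)$ is a singleton $\{u^y\}$ for each $y\in\Omega_r$. In this case, for all $x_0'\in\Omega_r$,
\begin{align}\label{eq:geo}
\Ei(x_0,u,x_0')=\!\min_{\gamma\in\Gamma_r(x_0')}\int_0^1\!\Ed\Bigl(\gamma,u^\gamma,\frac{d\gamma}{ds}\Bigr)ds.
\end{align}
\item The equivalent conditions in item 2) hold for all sufficiently small $r$. Moreover, as $w\to0$,
\begin{align}\label{eq:cubic}
\Ei(x_0,u,x_0+w)=\Ed(x_0,u,w)+O(|w|^3).
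\end{align}
In particular, the reference has fading memory.
\end{enumerate}
\end{secthm}
\begin{proof}
See Appendix~\ref{app:geo}.
\end{proof}

In the situation of item 2), $2\Ed(y,u^y,\cdot)$ is a continuous Riemannian metric on $\Omega_r$, and~\eqref{eq:geo} says that $\sqrt{2\Ei(x_0,u,\cdot)}$ is the distance from $x_0$.

\begin{secrem}
Compared with~\eqref{eq:old2}, the path in~\eqref{eq:geo} is optimized, and the inputs $u^y$ depend on the reference. Theorem~\ref{thm:geo} thus does not formally contain~\cite[Theorem 3.1]{KBS:25}, which also permits nonregular references. Remark~\ref{rem:strict} below shows, however, that~\eqref{eq:old2} itself can hold with equality only in an essentially linear situation. \red
\end{secrem}

\begin{secrem}
If $f(0)=0$, then $\Ei(0,0,\cdot)$ is the controllability function of~\cite{Scherpen:93}, and the reference $(0,0)$ is regular exactly when the linearization is Hurwitz and controllable. Hence~\eqref{eq:geo} also connects standard and differential balancing. \red
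\end{secrem}

\section{Systems with an Incrementally Optimal Feedback}\label{sec:rigid}
We now return to Assumption~\ref{asm}. The next theorem closes the gap in~\eqref{eq:old1} and describes the systems to which the assumption can apply.

\begin{secthm}\label{thm:rigid}
Suppose that Assumption~\ref{asm} holds. Then~\eqref{eq:lim} holds for every reference $(x_0,u_k^{x_0})$, $x_0\in W$, so that~\eqref{eq:old1} is an equality. Furthermore, there are $0\le q\le n$, a $C^2$ submersion $\psi:W\to\bR^q$, a Hurwitz matrix $\bar A$, and a matrix $\bar B$ with $\bar A+\bar A^\top+\bar B\bar B^\top=0$ such that
\begin{align}
D\psi(y)f(y)&=\bar A\psi(y),\quad D\psi(y)g(y)=\bar B,\label{eq:lin}\\
\Ei(y,u_k^y,y')&=\tfrac12|\psi(y')-\psi(y)|^2,\label{eq:linEi}\\
\Ed(y,u_k^y,\xi)&=\tfrac12|D\psi(y)\xi|^2\label{eq:linEd}
\end{align}
for all $y,y'\in W$ and $\xi\in\bR^n$. If $\Ed(y,u_k^y,\cdot)$ is positive definite for one $y\in W$, then $q=n$, and~\eqref{eq:sys} reads $\dot\zeta=\bar A\zeta+\bar Bu$ in the local coordinates $\zeta=\psi(x)$ around each point of $W$.
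\end{secthm}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

In the positive definite case, Assumption~\ref{asm} therefore requires the Lie bracket conditions
\begin{align}\label{eq:br}
[g_i,[f,g_j]]=0\ \text{ on }W,\quad i,j=1,\dots,m.
\end{align}

\begin{secrem}\label{rem:strict}
Under the hypotheses of~\cite[Theorem 3.1]{KBS:25}, items 1) and 2) of Assumption~\ref{asm} hold, the latter by integration along segments. The proof given there places $\frac12\|u_k^{x_0'}-u_k^{x_0}\|^2$ between the two sides of~\eqref{eq:old2}. Thus, if~\eqref{eq:old2} is an equality for all $x_0,x_0'\in W$, then item 3) holds too, and Theorem~\ref{thm:rigid} applies. \red
\end{secrem}

\section{Examples}\label{sec:ex}
\subsection{A Local Equality}
The example of~\cite{KBS:25} has $g(x)=[1+x_1\ \ 1]^\top$ and
\begin{align*}
f(x)=\begin{bmatrix}-x_1/2-x_1^2-x_1^3/3-x_1x_2-x_2\\-x_2/2\end{bmatrix}.
\end{align*}
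Along the reference $(0,0)$, the matrix $A$ is Hurwitz and $A+A^\top=-BB^\top$. The reference is regular with $\Ed(0,0,\xi)=|\xi|^2/2$, so~\eqref{eq:geo} and~\eqref{eq:cubic} hold near the origin. On the other hand,
\begin{align*}
[f,g](x)=\begin{bmatrix}3/2+3x_1+2x_1^2+2x_1^3/3\\1/2\end{bmatrix}
\end{align*}
and $[g,[f,g]](0)=[3/2\ \ 0]^\top$, which violates~\eqref{eq:br}. Hence no $k$ with $k(0)=0$ satisfies Assumption~\ref{asm} on a domain containing the origin, and~\cite[Theorem 3.2]{KBS:25} does not cover this reference.

\subsection{A Global Equality}
For $a\ge0$ and $\omega:=a+|x|^2$, consider
\begin{align*}
\dot x_1=-x_1-\omega x_2+u,\quad\dot x_2=\omega x_1
\end{align*}
with the reference $(0,0)$. Along all solutions,
\begin{align*}
\frac{d}{dt}|x|^2=\frac12u^2-\frac12(u-2x_1)^2.
\end{align*}
For $u=2x_1$, every solution tends to zero backward in time by the invariance principle. Therefore $\Ei(0,0,y)=|y|^2$.

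Let $a>0$. Then the reference is regular. Given an input of norm at most $r$, an admissible solution exists on some $(-\infty,-T]$ because $\bar r>0$. It extends to $t=0$ because $|x|^2\le r^2/2$. Thus $a\le\omega\le a+r^2/2$, and for small $\varepsilon>0$ the function $U=|x|^2+\varepsilon x_1x_2$ satisfies $\dot U\le-2\lambda_rU+C\sqrt U|u|$ with some $\lambda_r>0$. This gives~\eqref{eq:iss}, so $\bar r=\infty$ and~\eqref{eq:geo} holds on all of $\bR^2$. Again~\eqref{eq:br} fails, since $[g,[f,g]]=[2x_2\ \ {-6x_1}]^\top$.

For $a=0$, the origin is still globally asymptotically stable, and b) holds. However, $\delta x_2$ is constant, so $\Ed(0,0,\xi)=\infty$ for $\xi_2\neq0$, while the limit in~\eqref{eq:lim} is $|\xi|^2$. This reference does not have fading memory.

\subsection{Failure of Equality despite Positive Definiteness}
Consider $\dot x=x^3+xu_1+u_2$ with the bounded reference $x=0$, $u_1=-1/(1-t)$, $u_2=0$. Since $\Phi(0,t)=1/(1-t)$, we have $\Ed(0,u,\xi)=\xi^2/2$. For $v=0$ and $z(0)\neq0$, the solution of~\eqref{eq:err} satisfies
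\begin{align*}
z^{-2}(t)=\frac{z^{-2}(0)+\frac23((1-t)^3-1)}{(1-t)^2},
\end{align*}
and is admissible. Thus $\Ei(0,u,\cdot)\equiv0$. Fading memory cannot be omitted under a), and positive definiteness along a single bounded reference does not imply regularity.

\section{Conclusion}\label{sec:con}
We have shown that fading memory is necessary and sufficient for a finite, positive definite differential controllability function to be the second-order part of the incremental one. Along regular references, the incremental function is in turn a geodesic energy of the differential one, locally and on differentiable sublevel sets below the stability threshold. Neither result needs an optimal feedback, and we have seen that Assumption~\ref{asm} confines both functions to a linear quotient system. We have not determined whether minimizing~\eqref{eq:upper} over paths still gives equality when optimal inputs are not unique.

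\appendix
\subsection{Proofs for Section~\ref{sec:main}}
We abbreviate $V:=\Ei(x_0,u,\cdot)$ and $Q:=\Ed(x_0,u,\cdot)$.

\subsubsection{Proof of Theorem~\ref{thm:lim}}\label{app:lim}
(A formula for $Q$) The admissible solutions of~\eqref{eq:var} form a vector space. Hence $Q$ is finite exactly on a subspace, on which $\sqrt Q$ is a seminorm. It follows that $Q$ is lower semicontinuous, that $Q(\xi)=Q(\Pi\xi)$, and, by finite dimensionality, that
\begin{align}\label{pf:C}
|\Pi\delta x(0)|\le C\|v\|
\end{align}
for all admissible solutions. Define
\begin{align*}
L_Tv:=\int_{-T}^0\Phi(0,t)B(t)v(t)dt.
\end{align*}
This is the end point of the admissible solution that vanishes before $-T$ and has input $v$ afterwards. Thus $Q(L_Tv)\le\frac12\|v\|^2$ and $\|\Pi L_T\|\le C$ for all $T$. Therefore $\Pi\Phi(0,\cdot)B(\cdot)$ is square-integrable, and $\Pi L_T$ converges in norm to an operator $L:L_2\to\bR^n$. We claim that
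\begin{align}\label{pf:Q}
Q(\xi)=\inf\{\tfrac12\|v\|^2:Lv=\Pi\xi\}.
\end{align}
If $(\delta x,v)$ is admissible with $\delta x(0)=\xi$, then switching $v$ off on $[-T,0]$ gives an admissible solution ending at $\xi-L_Tv$. Applying~\eqref{pf:C} to it and letting $T\to\infty$ yields $Lv=\Pi\xi$. Conversely, if $Lv=\Pi\xi$, then $Q(\xi)\le\liminf_{T\to\infty}Q(\Pi L_Tv)\le\frac12\|v\|^2$. This proves~\eqref{pf:Q}.

(A finite-horizon estimate) Fix $T$. For small $z$, the right-hand side of~\eqref{eq:err} on $[-T,0]$ is $Az+Bv+O((1+|u|)|z|^2+|z||v|)$. Suppose that $\sigma:=|z(t_1)|+\|v\|$ is small, where $t_1\in\{-T,0\}$. By Gr\"onwall's inequality, $z$ exists and is $O(\sigma)$ on $[-T,0]$, and
\begin{align}\label{pf:fh}
z(0)=\Phi(0,-T)z(-T)+L_Tv+O(\sigma^2),
\end{align}
with constants depending on $T$.

(Item 1), sufficiency) We may assume $\underline E(\xi)<\infty$. Choose $s_j\to0^+$, $\xi_j\to\xi$, and admissible $(z_j,v_j)$ such that $z_j(0)=s_j\xi_j$ and $\|v_j\|^2/(2s_j^2)\to\underline E(\xi)$. Along a subsequence, $v_j/s_j\rightharpoonup v$ with $\frac12\|v\|^2\le\underline E(\xi)$.

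Given $M$, condition~\eqref{eq:fm} holds for all large $T$. Fix such a $T$, and switch $v_j$ off on $[-T,0]$ without changing $z_j$ before $-T$. Two applications of~\eqref{pf:fh} show that the new end point is
\begin{align*}
w_j=s_j\xi_j-L_Tv_j+O(s_j^2).
\end{align*}
Since $E^T(w_j)\le\frac12\|v_j\|^2$ and $w_j=O(s_j)$, we obtain $M|\Pi w_j|^2\le\frac12\|v_j\|^2+o(s_j^2)$. Dividing by $s_j^2$ and passing to the limit gives
\begin{align*}
M|\Pi\xi-\Pi L_Tv|^2\le\underline E(\xi).
\end{align*}
Let $T\to\infty$ and then $M\to\infty$. We find $Lv=\Pi\xi$, so $Q(\xi)\le\underline E(\xi)$ by~\eqref{pf:Q}.

(Item 1), necessity) Assume $\underline E\ge Q$. Given $M$, choose $T$ with $2M\|L-\Pi L_T\|^2\le1$, and suppose that~\eqref{eq:fm} fails. Then there are $\beta>0$ and admissible $(z_j,v_j)$ with $v_j=0$ on $[-T,0]$ such that $s_j:=|z_j(0)|\to0^+$, $z_j(0)/s_j\to\eta$, and
\begin{align*}
\tfrac12\|v_j\|^2\le M|\Pi z_j(0)|^2-\beta s_j^2.
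\end{align*}
Put $p:=2M\Pi\eta$ and $v:=L_T^*p$, which is supported in $[-T,0]$. Replace $v_j$ by $v_j+s_jv$, again keeping $z_j$ before $-T$. By~\eqref{pf:fh}, the end point becomes $s_j(\eta+L_Tv+o(1))$. Since $\langle v_j,v\rangle=0$,
\begin{align*}
Q(\eta+L_Tv)\le\underline E(\eta+L_Tv)\le M|\Pi\eta|^2-\beta+\tfrac12\|v\|^2.
\end{align*}
On the other hand, $p=\Pi p$ and~\eqref{pf:Q} imply $Q(\xi)\ge p^\top\xi-\frac12\|L^*p\|^2$ for every $\xi$. In particular,
\begin{align*}
Q(\eta+L_Tv)\ge2M|\Pi\eta|^2+\|v\|^2-\tfrac12\|L^*p\|^2.
\end{align*}
As $v$ is the truncation of $L^*p$ to $[-T,0]$, the two bounds give
\begin{align*}
M|\Pi\eta|^2+\beta&\le\tfrac12\|(L-\Pi L_T)^*p\|^2\\
&\le|p|^2/(4M)=M|\Pi\eta|^2,
\end{align*}
a contradiction.

(Item 2), case a)) Here $\Pi=I$. By~\eqref{pf:Q}, $L$ is onto and $Q(\xi)=\frac12\xi^\top(LL^*)^{-1}\xi$. Hence $L_TL_T^*\succ0$ for large $T$. Solve~\eqref{eq:err} with $z=0$ before $-T$ and $v=L_T^*p$. Near $p=0$, the map $p\mapsto z(0)$ is of class $C^1$, and its Jacobian at $0$ is $L_TL_T^*$. The inverse function theorem yields
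\begin{align*}
V(x_0+w)\le\tfrac12w^\top(L_TL_T^*)^{-1}w+o(|w|^2).
\end{align*}
Thus $\overline E(\xi)\le\frac12\xi^\top(L_TL_T^*)^{-1}\xi$, and we let $T\to\infty$.

(Item 2), case b)) Let $(\delta x,v)$ be admissible with $\delta x(0)=\xi$. Solve~\eqref{eq:err} on $[-T_j,0]$ with $z(0)=s\xi'$ and input $sv$. By~\eqref{pf:fh}, $z(-T_j)/s\to\delta x(-T_j)$ as $s\to0^+$ and $\xi'\to\xi$. Extending $z$ to the past by means of b) gives
\begin{align*}
\overline E(\xi)\le\tfrac12\|v\|^2+\kappa|\delta x(-T_j)|^2.
\end{align*}
Let $j\to\infty$ and take the infimum over $(\delta x,v)$. \QED

\subsubsection{Proof of Proposition~\ref{prop:reg}}\label{app:reg}
(Item 1)) We use a uniformity argument familiar from~\cite{Fenichel:71}. The family $\cF$ is metrizable and, by the Arzel\`a--Ascoli and Banach--Alaoglu theorems, compact. Along a convergent sequence in $\cF$, the matrices $A$ are uniformly bounded and converge weakly$^*$. Hence the transition matrices are equicontinuous on bounded intervals, and each limit point solves the limiting equation. It follows that $\Phi(0,-T)$ and $L_TL_T^*$ are continuous on $\cF$.

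As in case a) above, for each member $L_TL_T^*$ increases to a finite positive definite matrix $LL^*$. By compactness, $L_{T_0}L_{T_0}^*\succeq\alpha I$ on $\cF$ for some $T_0,\alpha>0$. Shift invariance gives the required Gramian bound, and also
\begin{align*}
LL^*\succeq\alpha\sum_{j\ge0}\Phi(0,-jT_0)\Phi^\top(0,-jT_0).
\end{align*}
So each member has some $j\ge1$ with $|\Phi(0,-jT_0)|<1/2$, and by compactness we can take $j\le j_0$ for a common $j_0$. Apply this repeatedly to shifts, going backward from $t$. The interval $[\tau,t]$ splits into pieces of length at most $j_0T_0$, and on all but one of them the transition matrix has norm less than $1/2$. Since $A$ is bounded, the exponential estimate follows.

(Item 2)) Let $Z$ be the Banach space of continuous $z:(-\infty,0]\to\bR^n$ vanishing at $-\infty$, with the supremum norm $\|\cdot\|_\infty$. Let $Y$ be the space of locally integrable $h$ with $\int_{t-1}^t|h|\to0$ as $t\to-\infty$, normed by $\sup_{t\le0}\int_{t-1}^t|h|$. The operator
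\begin{align*}
(\cK h)(t):=\int_{-\infty}^t\Phi(t,\tau)h(\tau)d\tau
\end{align*}
is bounded from $Y$ to $Z$, and $\cK h$ is the only solution of $\dot z=Az+h$ in $Z$. Write~\eqref{eq:err} as $\dot z=Az+Bv+\cN(z,v)$. Because $f,g$ are $C^2$ and $x,u$ are bounded, $\cN:Z\times L_2\to Y$ is $C^1$, its derivative is Lipschitz on bounded sets, and $\cN$ and $D\cN$ vanish at $(0,0)$. The admissible solutions are exactly the solutions in $Z\times L_2$ of
\begin{align}\label{pf:fix}
z-\cK(Bv+\cN(z,v))=0.
\end{align}
For small $v$, the implicit function theorem provides a solution with $\|z\|_\infty=O(\|v\|)$. It satisfies
\begin{align*}
|z(t)|\le b(t):=C\int_{-\infty}^te^{-\lambda(t-\tau)}(|z|^2+|v|)d\tau.
\end{align*}
Once $C\|z\|_\infty\le\lambda/2$, we have $\dot b\le-\lambda b/2+C|v|$. As $b$ is bounded, \eqref{eq:iss} follows with $\lambda_r=\lambda/2$.

(Item 3)) Let $\|v\|\le r$. Item 2), applied to a tail of $v$, gives a solution on some $(-\infty,-T]$ that vanishes at $-\infty$. As long as it exists,
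\begin{align*}
\frac{d}{dt}|z|_P\le(-\mu+C|v|)|z|_P+C|v|
\end{align*}
almost everywhere. Moreover, $C\int_\tau^t|v|\le\mu(t-\tau)/2+C^2r^2/(2\mu)$. By Gr\"onwall's inequality, $z$ extends to $t=0$ and satisfies~\eqref{eq:iss} with $\lambda_r=\mu/2$. \QED

\subsubsection{Proof of Theorem~\ref{thm:geo}}\label{app:geo}
We begin with the infinite-horizon end-point map.

\begin{applem}\label{lem}
For a regular reference, each $v$ with $\|v\|<\bar r$ has a unique admissible solution $z_v$. The map $\cE(v):=x_0+z_v(0)$ has a locally Lipschitz derivative $J_v$, the matrix $G_v:=J_vJ_v^*$ is positive definite, and
\begin{align}\label{pf:G}
\Ed(\cE(v),u+v,\xi)=\tfrac12\xi^\top G_v^{-1}\xi.
\end{align}
Moreover, $v_j\rightharpoonup v$ and $\sup_j\|v_j\|<\bar r$ imply $\cE(v_j)\to\cE(v)$.
\end{applem}
\begin{proof}
Let $\Delta$ be a matrix function with columns in $Y$. By Gr\"onwall's inequality, the transition matrix of $A+\Delta$ is bounded by
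\begin{align*}
c\exp\Bigl(-\lambda(t-\tau)+c\int_\tau^t|\Delta|\Bigr)\le c'e^{-\lambda(t-\tau)/2}
\end{align*}
for some $c'$. Thus $A+\Delta$ has a bounded solution operator $\cK_\Delta:Y\to Z$, and $I-\cK\Delta$ is invertible on $Z$ with inverse $I+\cK_\Delta\Delta$.

The difference $e\in Z$ of two admissible solutions $z_1,z_2$ with input $v$ solves $\dot e=(A+\Delta)e$, where $|\Delta|\le C(|z_1|+|z_2|+|v|)$. Hence $(I-\cK\Delta)e=0$, which proves uniqueness.

Let $(A_v,B_v)$ be the variational system along $(x+z_v,u+v)$, and put $\Delta:=A_v-A$. Then $|\Delta|\le C(|z_v|+|v|)$, and the $z$-derivative of the left-hand side of~\eqref{pf:fix} is the invertible operator $I-\cK\Delta$. By the implicit function theorem, $v\mapsto z_v$ has a locally Lipschitz derivative. It maps $w\in L_2$ to $\zeta=\cK_\Delta B_vw$, the unique admissible solution of $\dot\zeta=A_v\zeta+B_vw$. In particular, $J_vw=\zeta(0)$. Next,
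\begin{align*}
\zeta-\cK Bw=\cK(\Delta\zeta+(B_v-B)w),
\end{align*}
and the right-hand side tends to zero as $t\to-\infty$, uniformly in $\|w\|\le1$. By regularity, the singular values of $w\mapsto(\cK Bw)(t)$ are at least $\sqrt\alpha$. Hence $w\mapsto\zeta(t)$ is onto $\bR^n$ for some $t$. Switching $w$ off after $t$ shows that $J_v$ is onto. Minimizing $\|w\|$ subject to $J_vw=\xi$ gives~\eqref{pf:G}.

Finally, let $v_j\rightharpoonup v$ with $\|v_j\|\le r<\bar r$. By~\eqref{eq:iss} and~\eqref{eq:err}, the functions $z_{v_j}$ are uniformly bounded and equicontinuous. Every subsequence has a further one along which $z_{v_j}\to z$ locally uniformly and $|v_j|\rightharpoonup\nu$ for some square-integrable $\nu$. Since~\eqref{eq:err} is affine in the input, $(z,v)$ solves it. Also, $z$ satisfies~\eqref{eq:iss} with $\nu$ in place of $|v|$, and so vanishes at $-\infty$. Therefore $z=z_v$.
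\end{proof}

(Optimal inputs) The existence, compactness, and uniqueness arguments below adapt finite-horizon ones; see~\cite{Trelat:00,BB:18}. By Lemma~\ref{lem}, $\cE$ is a submersion, so $\Omega_r=\cE(\{\|v\|<r\})$ is open and connected. For $y\in\Omega_r$, weak compactness of balls shows that
\begin{align*}
d(y):=\sqrt{2V(y)}=\min\{\|v\|:\cE(v)=y\}
\end{align*}
is attained, and that $\{d\le\rho\}$ is compact for $\rho<r$. Let $v$ be a minimizer for $y$. The Lagrange multiplier rule gives $p\in\bR^n$ with
\begin{align}\label{pf:p}
v=J_v^*p,\quad p=G_v^{-1}J_vv,\quad 2V(y)=p^\top G_vp.
\end{align}
The map $\eta\mapsto\cE(v+J_v^*\eta)$ has Jacobian $G_v$ at $0$. Hence $y+h$ is reached by an input $v+J_v^*G_v^{-1}h+o(|h|)$, and
\begin{align}
d(y+h)&\le d(y)+|h|_{G_v^{-1}}+o(|h|),\label{pf:d}\\
V(y+h)&\le V(y)+p^\top h+o(|h|).\label{pf:V}
\end{align}
Having closed sublevel sets and satisfying~\eqref{pf:d}, $d$ is continuous.

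Suppose that $y_j\to y$ in $\Omega_r$ and that $v_j$ is a minimizer for $y_j$. Along a subsequence, $v_j\rightharpoonup v$ with $\cE(v)=y$, and $\|v_j\|\to d(y)\le\|v\|$. The convergence is therefore strong, and $v$ is a minimizer for $y$. Thus the minimizers for the points of a compact subset of $\Omega_r$ form a compact subset of $L_2$, on which $G_v$ and $G_v^{-1}$ are bounded. By~\eqref{pf:d}, the upper Dini derivatives of $d$ are locally bounded above, so $d$ is locally Lipschitz.

(Item 1)) By this compactness and~\eqref{pf:G}, the minimum in~\eqref{eq:upper} is attained and lower semicontinuous in the point and the velocity. The integrand is thus measurable. For almost every $s$, \eqref{pf:d} implies
\begin{align*}
\frac{d}{ds}d(\gamma(s))\le\Bigl|\frac{d\gamma(s)}{ds}\Bigr|_{G_v^{-1}}
\end{align*}
for every minimizer $v$ for $\gamma(s)$. Integration, $d(x_0)=0$, and the Cauchy--Schwarz inequality give~\eqref{eq:upper}.

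(Item 2), the equivalence) If $V$ is differentiable at $y$, then~\eqref{pf:V} forces $p=\nabla V(y)$ for every minimizer. The relation $v=J_v^*p$ means that $v=g^\top(x')\theta$, where $x'=x+z_v$ and
\begin{align*}
\dot x'&=f(x')+g(x')(u+v),&x'(0)&=y,\\
\dot\theta&=-A_v^\top\theta,&\theta(0)&=p.
\end{align*}
After substituting for $v$, this is a locally Lipschitz equation in $(x',\theta)$. Hence the minimizer is unique.

Conversely, suppose that each $y\in\Omega_r$ has a unique minimizer. By compactness it is continuous in $y$, and so are the associated $G(y)$ and $p(y)$. The locally Lipschitz function $V$ has gradient $p(y)$ almost everywhere by~\eqref{pf:V}. It is therefore $C^1$ with $\nabla V=p$.

(Item 2), a minimizing path) Consider the continuous vector field $X(y):=G(y)p(y)$. By~\eqref{pf:G} and~\eqref{pf:p},
\begin{align}\label{pf:X}
DV(y)X(y)=2V(y),\quad\Ed(y,u^y,X(y))=V(y).
\end{align}
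By Peano's theorem, the problem
\begin{align*}
s\frac{d\gamma}{ds}=X(\gamma),\quad\gamma(1)=x_0'
\end{align*}
has a solution that is maximal backward in $s$. The first identity in~\eqref{pf:X} gives $V(\gamma(s))=s^2V(x_0')$. So $\gamma$ stays in the compact set $\{d\le d(x_0')\}\subset\Omega_r$ and exists on $(0,1]$. Furthermore, $\gamma(s)\to x_0$ as $s\to0^+$, because $\gamma(s)$ is the image under $\cE$ of an input of norm $s\,d(x_0')$. The second identity gives
\begin{align*}
\Ed\Bigl(\gamma,u^\gamma,\frac{d\gamma}{ds}\Bigr)=\frac{V(\gamma(s))}{s^2}=V(x_0'),\quad s\in(0,1].
\end{align*}
As $G(\gamma)$ is bounded, so is $d\gamma/ds$. Hence $\gamma\in\Gamma_r(x_0')$, and it achieves equality in~\eqref{eq:upper}. This proves~\eqref{eq:geo}.

(Item 3)) On a small ball around $v=0$, $J_v$ is Lipschitz and $G_v^{-1}$ is bounded. We argue as in~\cite{Polyak:01}. Let $v_1,v_2$ in this ball be minimizers for the same point, and let $p_1$ be the multiplier of $v_1$. Then $|J_{v_1}(v_2-v_1)|\le C\|v_2-v_1\|^2$ and $|p_1|\le C\|v_1\|$. Since $\|v_1\|=\|v_2\|$,
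\begin{align*}
\tfrac12\|v_2-v_1\|^2&=-\langle v_1,v_2-v_1\rangle=-p_1^\top J_{v_1}(v_2-v_1)\\
&\le C\|v_1\|\|v_2-v_1\|^2.
\end{align*}
Thus minimizers are unique on $\Omega_r$ for small $r$.

The minimizer $v$ for $x_0+w$ satisfies $\|v\|=O(|w|)$ by~\eqref{pf:d}. Consequently, $w=J_vv+O(|w|^2)=G_vp+O(|w|^2)$ and $G_v^{-1}=G_0^{-1}+O(|w|)$. Inserting these in~\eqref{pf:p} gives $2V(x_0+w)=w^\top G_0^{-1}w+O(|w|^3)$, which is~\eqref{eq:cubic}. Fading memory follows from item 1) of Theorem~\ref{thm:lim}. \QED

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
(Equality) Fix $a\in W$, and define $\psi:W\to L_2$ by $\psi(y):=u_k^y-u_k^a$. By item 2) of Assumption~\ref{asm}, the $y$-derivatives of $\varphi_k(t,y)$ and $u_k^y(t)$ are bounded by $ce^{\lambda t}$. Dominated convergence shows that $\psi$ is $C^1$. For the reference $(y,u_k^y)$, item 3) then gives
\begin{align*}
\underline E(\xi)=\overline E(\xi)=\tfrac12\|D\psi(y)\xi\|^2.
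\end{align*}
This value is at least $\Ed(y,u_k^y,\xi)$, because $(\partial\varphi_k(\cdot,y)/\partial y)\xi$ is an admissible solution of~\eqref{eq:var} with input $D\psi(y)\xi$. That is the argument of~\cite{KBS:25}. The value is at most $\Ed(y,u_k^y,\xi)$ by Remark~\ref{rem:b} and item 2) of Theorem~\ref{thm:lim}. Hence~\eqref{eq:lim} holds.

(Finite dimensionality) Let $H\subset L_2$ be the linear span of $\psi(W)$. Its elements are continuous functions. Fix $y,y'\in W$, put $h:=\psi(y)-\psi(y')$, and let $\Phi$, $B$, and $L_T$ belong to the reference $(y,u_k^y)$. Take $w\in L_2$ supported in $[-T,0]$. For small $s\in\bR$, by~\eqref{pf:fh}, the trajectory with input $u_k^y+sw$ that coincides with $\varphi_k(\cdot,y)$ before $-T$ ends at $y_s=y+sL_Tw+O(s^2)\in W$. It is admissible relative to the reference $(y',u_k^{y'})$, so item 3) yields
\begin{align*}
\|\psi(y_s)-\psi(y')\|^2\le\|h+sw\|^2,
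\end{align*}
with equality at $s=0$. Differentiating there gives $\langle h,D\psi(y)L_Tw\rangle=\langle h,w\rangle$. Since $w$ and $T$ are arbitrary,
\begin{align}\label{pf:h}
h(t)=B^\top(t)\Phi^\top(0,t)D\psi(y)^*h,\quad t\le0.
\end{align}
For fixed $y$, the differences $\psi(y)-\psi(y')$, $y'\in W$, span $H$. Thus~\eqref{pf:h} holds for all $h\in H$, and $D\psi(y)^*:H\to\bR^n$ is injective. It follows that $q:=\dim H\le n$ and that $\psi:W\to H$ is a submersion. Point evaluations span the dual of $H$, and $y\mapsto u_k^y(t)$ is $C^2$ for each $t$, so $\psi$ is $C^2$. Identifying $H$ with $\bR^q$ through an orthonormal basis gives~\eqref{eq:linEi} and~\eqref{eq:linEd}.

(Linear dynamics) Define $\bar B$ by $\bar B^\top h:=h(0)$. At $t=0$, \eqref{pf:h} becomes $D\psi(y)g(y)=\bar B$. For $\tau\ge0$, let $(S_\tau h)(t):=h(t-\tau)$. The flow property implies
\begin{align}\label{pf:S}
S_\tau\psi(y)=\psi(\varphi_k(-\tau,y))-\psi(\varphi_k(-\tau,a)).
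\end{align}
Hence $S_\tau$ restricts to a continuous semigroup on $H$, which we write as $e^{\tau\bar A^\top}$. From $\|S_\tau h\|^2=\int_{-\infty}^{-\tau}|h|^2dt$, letting $\tau\to\infty$ shows that $\bar A$ is Hurwitz, and differentiating at $\tau=0$ gives $\bar A+\bar A^\top=-\bar B\bar B^\top$.

Differentiating~\eqref{pf:S} at $\tau=0$ shows that $D\psi\,(f+gk)+\bar A^\top\psi$ is constant on $W$. Since $k(y)=k(a)+\bar B^\top\psi(y)$, there is a constant $b\in\bR^q$ with
\begin{align*}
D\psi\,f=(-\bar A^\top-\bar B\bar B^\top)\psi+b=\bar A\psi+b.
\end{align*}
Replacing $\psi$ by $\psi+\bar A^{-1}b$ gives~\eqref{eq:lin} and preserves~\eqref{eq:linEi} and~\eqref{eq:linEd}. Finally, if $\Ed(y,u_k^y,\cdot)$ is positive definite, then $D\psi(y)$ is injective by~\eqref{eq:linEd}. Thus $q=n$, and the submersion $\psi$ is a local diffeomorphism on $W$. \QED

\end{document}
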